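\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\eps{\varepsilon}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Sharpness of the Sard property on Martinet surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a smooth totally nonholonomic plane field on a three-manifold, we ask how large the set of end-points of the singular paths issued from one point can be when the Martinet surface has few singularities. We show that this set has zero area if the singularities lie on countably many curves tangent to the distribution, which removes analyticity from a theorem of Belotto da Silva and Rifford. Our main result is that zero area is the optimal conclusion, even if the surface is smooth outside a single point. Any compact null subset of an interval can be realized as the cross-section of a family of singular curves issued from that point, so Hausdorff dimension two occurs and the strong Sard conjecture fails for isolated singularities. We also obtain positive area on a Martinet surface made of two transverse planes, and non-$\sigma$-finite length on a smooth Martinet surface. The main construction makes the singular curves perform a sorting algorithm.
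\end{abstract}

\section{Introduction}

Let $M$ be a smooth three-manifold and let $\Delta$ be a smooth rank-two distribution on $M$ which is totally nonholonomic, meaning that its sections and their iterated brackets span $TM$. Smooth always means $C^\infty$. A horizontal path is a curve $[0,1]\to M$ of class $W^{1,2}$ which is almost everywhere tangent to $\Delta$. A horizontal path starting at $p$ is singular if it is a critical point of the end-point mapping, and $\mathcal X^p$ denotes the set of end-points of these paths. The only property of singular paths that we use is the following \cite[Proposition A.2]{BR}: a non-constant horizontal path is singular exactly when it lies in the Martinet surface
$$
\Sigma:=\bigl\{q\in M \,\vert\, \Delta(q)+[\Delta,\Delta](q)\neq T_qM\bigr\}.
$$
In dimension three, the Sard conjecture is the statement $\mathcal H^2(\mathcal X^p)=0$, and the strong Sard conjecture is the statement that $\mathcal X^p$ has Hausdorff dimension at most one, see \cite{BFPR}. Hausdorff measures refer to any Riemannian metric.\\

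Zelenko and Zhitomirskii \cite{ZZ} proved the strong conjecture for generic distributions. Belotto da Silva and Rifford \cite{BR} obtained $\mathcal H^2(\mathcal X^p)=0$ in two cases: when $\Sigma$ is smooth, and when $\Delta$ is analytic and tangent to the singular set of $\Sigma$. The second case includes isolated singularities. For analytic distributions, Belotto da Silva, Figalli, Parusi\'nski and Rifford \cite{BFPR} then removed the tangency assumption and showed that $\mathcal X^p$ is a countable union of curves.

In the smooth category some assumption is needed. Lerario, Rizzi and Tiberio \cite{LRT} recently disproved the general Sard conjecture by an example in $\R^4$ modelled on a function of Kupka \cite{Kupka}. Wang and Zelenko \cite{WZ} gave an equiregular version in dimension nine and announced further variants. The example of \cite{LRT} has a three-dimensional quotient, obtained by adding the two vertical coordinates, whose Martinet surface is $\{y(y-a(x))=0\}$ with $a$ an infinite sum of bumps. It follows from \cite[Proposition 4.1]{LRT} that $\mathcal X^0$ contains a plane in this quotient. There, the two sheets of $\Sigma$ have infinite-order contact along infinitely many lines transverse to $\Delta$.

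Our purpose is to find out what happens for smooth distributions whose Martinet surface is as simple as in \cite{BR}. We begin with the positive statement whose sharpness is in question. Let $\Sing(\Sigma)$ be the set of points of $\Sigma$ near which $\Sigma$ is not a smooth two-dimensional submanifold. We call a subset of $M$ \emph{tangential} if it is covered by an $\mathcal H^1$-null set and countably many sets of the form
$$
\Gamma_\Delta:=\bigl\{q\in\Gamma\,\vert\, T_q\Gamma\subset\Delta(q)\bigr\},
$$
where $\Gamma$ is a one-dimensional $C^1$ submanifold.

\begin{theorem}\label{THMzero}
Let $\Delta$ be a smooth rank-two totally nonholonomic distribution on a three-manifold $M$. If $\Sing(\Sigma)$ is tangential, in particular if it is discrete, then $\mathcal H^2(\mathcal X^p)=0$ for every $p\in M$.
\end{theorem}

This covers both cases treated in \cite{BR}. The proof keeps the divergence estimate of \cite{BR}, and replaces resolution of singularities by a count of the intersections of $\Sigma$ with almost horizontal lines.\\

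In view of \cite{BFPR}, one could hope to improve the conclusion to dimension one, at least for isolated singularities. Our main result shows that this is impossible. For a smooth function $\Phi=\Phi(x,z)$, let $\Delta_\Phi$ be the distribution on $\R^3$ spanned by
$$
X=\partial_y\quad\mbox{and}\quad Y=\partial_x+\tfrac12\bigl(y^3-3\Phi(x,z)\,y\bigr)\,\partial_z .
$$
Up to a constant factor in the last coefficient, the example in the introduction of \cite{BR} is the case $\Phi=x^2(x+z)$. We have $[X,Y]=\frac32(y^2-\Phi)\,\partial_z$ and $[X,[X,[X,Y]]]=3\,\partial_z$. Thus $\Delta_\Phi$ is totally nonholonomic of step at most four, and its non-constant singular paths are described by
\begin{equation}\label{sing}
y^2=\Phi(x,z),\qquad \dot z=-y^3\,\dot x .
\end{equation}
If $\Phi=1$ for $x\le0$, then each set $K\subset\R$ determines a family of singular half-lines
$$
\mathcal L_K:=\bigl\{(x,1,\kappa-x)\,\vert\, x\le 0,\ \kappa\in K\bigr\}.
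$$

\begin{theorem}\label{THMmain}
For a non-empty compact set $K\subset(0,1)$, the following are equivalent:
\begin{itemize}
\item[(i)] $K$ has Lebesgue measure zero.
\item[(ii)] There is a smooth function $\Phi$, equal to $1$ for $x\le0$, such that $y^2-\Phi$ has exactly one critical point $p$ on its zero set $\Sigma$, and $\Delta_\Phi$ satisfies $\mathcal L_K\subset\mathcal X^p$.
\end{itemize}
\end{theorem}

By a gauge we mean a continuous nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. The associated Hausdorff measure is denoted by $\mathcal H^\varphi$.

\begin{corollary}\label{CORgauge}
Let $\varphi$ be a gauge with $\varphi(r)/r^2\to\infty$ as $r\to0$. There is a distribution $\Delta_\Phi$, whose Martinet surface is smooth outside one point $p$, such that $\mathcal H^2(\mathcal X^p)=0$ and $\mathcal X^p$ is not $\sigma$-finite for $\mathcal H^\varphi$. In particular, $\mathcal X^p$ can have Hausdorff dimension two.
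\end{corollary}

To our knowledge, these are the first examples separating the two forms of the conjecture. In contrast with \cite{LRT}, the paths that we construct do not branch, and they meet only at $p$. Here is the idea. Suppose that $\Phi=\Phi(x)\ge0$ vanishes at the two ends of an interval, so that the sheets $y=\pm\sqrt\Phi$ touch along two vertical lines. Near each line, add to $\Phi$ a term $t\,s(z)$ with $t>0$ small. A singular path then goes through where $s>0$, and turns back where $s<0$. Since $t$ can be arbitrarily small, the pattern $s$ can be arbitrarily complicated at no cost in regularity. A path which turns back twice makes a loop and drops by $\oint y^3dx$ relative to the others. This acts as one stage of a sorting network. Batcher's network \cite{Batcher} packs a null set into a small interval with so few stages at each scale that the packing can be repeated forever in finite length.\\

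The assumption of Theorem \ref{THMzero} cannot be dropped either, even for a normal crossing.

\begin{theorem}\label{THMplanes}
Let $V(x)=e^{-1/x}\sin(\pi/x^2)$ for $x>0$ and $V(x)=0$ for $x\le0$, and let $\Phi=(z-V(x))^2$. In the coordinates $(x,y,u)$ with $u=z-V(x)$, the Martinet surface of $\Delta_\Phi$ is the union of the planes $y=\pm u$. The set $\mathcal X^0$ contains a non-empty open subset of this surface.
\end{theorem}

The proof uses the binary choices of \cite{Kupka,LRT}, but all of them are now made on a single double line. Our last example shows that the countable union of curves found in \cite{ZZ,BFPR} does not persist for all smooth Martinet surfaces.

\begin{theorem}\label{THMsmooth}
Let $\varphi$ be a gauge such that $\varphi(r)/r^{1+\delta}\to\infty$ as $r\to0$ for every $\delta>0$, for instance $\varphi(r)=r$. There is a smooth function $V$ such that, for $\Phi=z-V(x)$, the set $\mathcal X^0$ is not $\sigma$-finite for $\mathcal H^\varphi$. The Martinet surface is then the smooth graph $z=y^2+V(x)$.
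\end{theorem}

Theorem \ref{THMsmooth} does not assert that the dimension exceeds one. In all these examples step four is the least possible: in step at most three, $\Sigma$ is smooth and transverse to $\Delta$, so $\mathcal X^p$ is a point or a curve.\\

Sections \ref{SECzero} to \ref{SECsmooth} contain the proofs of the four theorems, in the order in which they are stated. The three constructions can be read independently. Batcher's network is recalled in Appendix \ref{APPsort}, and two elementary lemmas in Appendix \ref{APPelem}. Throughout, $b$ denotes the smooth function equal to $\exp\bigl(4-\frac1{s(1-s)}\bigr)$ for $s\in(0,1)$ and to zero elsewhere. Note that $b(1/2)=1$, that $b'>0$ on $(0,1/2)$, and that $b'<0$ on $(1/2,1)$.

\section{Proof of Theorem \ref{THMzero}}\label{SECzero}

Let $\Sigma_{tr}$ be the set of $q\in\Sigma\setminus\Sing(\Sigma)$ with $\Delta(q)\ne T_q\Sigma$. This smooth surface is foliated by the integral curves of $\Delta\cap T\Sigma$, which we call leaves. The set $F:=\Sigma\setminus\Sigma_{tr}$ is closed in $M$. Locally we write $\Delta=\mbox{Span}\{X,Y\}=\ker\alpha$ and $h:=\alpha([X,Y])$, so that $\Sigma=\{h=0\}=\{\alpha\wedge d\alpha=0\}$. A function is flat at a point if its Taylor series there is zero. The second assertion below is a variant of \cite[Lemma 2.1]{BR}.

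\begin{lemma}\label{LEMflat}
The function $h$ is nowhere flat, and $F$ is tangential.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMflat}]
If $h$ were flat at $q$, the vector fields $W$ with $\alpha(W)$ flat at $q$ would form a Lie algebra containing $X$ and $Y$. This contradicts total nonholonomicity.

Now take a chart in which $\Sigma=\{x_3=0\}$. There, $F$ is the common zero set of $f_1=(X\cdot x_3)|_\Sigma$ and $f_2=(Y\cdot x_3)|_\Sigma$. For $q\in F$, the vector fields $W$ with $(W\cdot x_3)|_\Sigma$ flat at $q$ form a Lie algebra, so $f_1$ and $f_2$ are not both flat at $q$. Hence $q$ belongs to one of the countably many curves $\Gamma=\{g=0,\,dg\ne0\}\subset\Sigma$, where $g$ is a partial derivative of order $\ge0$ of $f_1$ or $f_2$. Moreover $T_q\Gamma\subset T_q\Sigma=\Delta(q)$. Thus $F\setminus\Sing(\Sigma)$ is tangential, and so is $F$.
\end{proof}

Cover $M$ by countably many relatively compact coordinate balls $U$ such that the coordinates and $X,Y,\alpha$ are defined near $\overline U$. In $U$ we use the Euclidean metric and normalize $|\alpha|=1$. Choose countably many compact smooth arcs $T\subset\Sigma_{tr}\cap U$, transverse to the leaves, such that every non-trivial arc of leaf in $U$ meets one of them.

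Given $U$, $T$ and a side of $T$, let $\gamma_a:[0,L(a))\to\Sigma_{tr}\cap U$ be the maximal unit-speed curve which follows the leaf of $a\in T$ on that side. Let $A$ be the Borel set of those $a\in T$ for which
$$
L(a)\le1,\qquad \gamma_a(s)\notin T\ \mbox{ for } s>0,\qquad e(a):=\lim_{s\uparrow L(a)}\gamma_a(s)\in F\cap U .
$$

It is enough to prove that each of these countably many sets $A$ has zero length. Indeed, let $q\in\mathcal X^p\cap\Sigma_{tr}$ be a point whose leaf does not contain $p$. A singular path from $q$ to $p$ must meet $F$, and it stays in the leaf of $q$ until it does so. This leaf therefore has an end of finite length converging to a point of $F$. Taking the last intersection of a short terminal arc with a suitable $T$, we see that the leaf meets one of the sets $A$. The leaves through a null subset of $T$ have zero area, because their union is a smooth image of a null subset of $T\times\R$. The rest of $\mathcal X^p$ lies in the union of $F$, $\{p\}$ and at most one leaf, which has zero area as well.

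So we fix such a set $A$, and denote by $\nu$ the image under $e$ of the length measure on $A$. For $q\in\Sigma_{tr}\cap U$, let $\sigma(q)$ be the norm of the restriction of $\alpha$ to $T_q\Sigma$. The next lemma is an integrated form of the divergence estimate \cite[Lemma 2.3]{BR}. Compare also with the use of Stokes' formula in \cite{BFPR}.

\begin{lemma}\label{LEMflux}
There is $c>0$ such that for every Borel set $B\subset U$,
$$
c\int_A\mathcal H^1\bigl(\{s\,\vert\,\gamma_a(s)\in B\}\bigr)\,da\le\int_{\Sigma_{tr}\cap B}\sigma\,d\mathcal H^2 .
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMflux}]
Take a vector field $R$ with $\alpha(R)=1$ and set $\beta=i_Rd\alpha$. Contracting $\alpha\wedge d\alpha=0$ with $R$ gives $d\alpha=\alpha\wedge\beta$ at the points of $\Sigma$. Let $\Psi(a,s)=\gamma_a(s)$ and write $\Psi^*\alpha=J\,da$. Pulling back the last identity gives $\partial_sJ=-\beta(\partial_s\Psi)\,J$. Since $T$ is compact and transverse, and $\beta$ is bounded, we have $|J|\ge c>0$ for $s\le1$.

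As $\partial_s\Psi$ is a unit vector in $\ker\alpha$, the function $|J|$ is the product of $\sigma\circ\Psi$ and the Jacobian of $\Psi$. Finally, $\Psi$ is injective on $\{a\in A,\ 0<s<L(a)\}$, because these curves do not return to $T$. The area formula gives the result.
\end{proof}

\begin{lemma}\label{LEMdensity}
Let $q\in F\cap U$, let $m$ be the order of vanishing of $h$ at $q$, and let $0<\eps\le1$. For all small $r>0$, the set
$$
E_r:=\bigl\{q'\,\vert\, |q'-q|\le r,\ |\alpha_q(q'-q)|\le\eps r\bigr\}
$$
satisfies $\nu(E_r)\le 112\,c^{-1}m\,\eps r$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMdensity}]
The leading homogeneous part of $h$ at $q$ is non-zero on an open dense set of directions. So there are orthonormal coordinates centered at $q$ such that, on a ball around $q$,
$$
|\alpha-dx_3|<\eps\qquad\mbox{and}\qquad \partial_{x_i}^mh\ne0\quad(i=1,2,3).
$$
Let $r$ be smaller than the distance from $T$ to $F\cap U$, and so small that this ball contains the box $B=[-2r,2r]^2\times[-3\eps r,3\eps r]$. On $E_r$ we have $|x_3|\le2\eps r$, and along a unit-speed horizontal curve in the ball we have $|\dot x_3|\le\eps$. Hence, if $e(a)\in E_r$, the terminal arc of length $r$ of $\gamma_a$ lies in $B$. By Lemma \ref{LEMflux},
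$$
c\,r\,\nu(E_r)\le\int_{\Sigma_{tr}\cap B}\sigma\,d\mathcal H^2 .
$$
If $n$ is a unit normal to $\Sigma_{tr}$, then $\sigma\le|n_1|+|n_2|+\eps\le2|n_1|+2|n_2|+\eps|n_3|$. By Rolle's theorem, a line parallel to the $x_i$-axis meets $\Sigma\cap B$ at most $m$ times. By the area formula, $\int_{\Sigma_{tr}\cap B}|n_i|\,d\mathcal H^2$ is therefore at most $m$ times the area of a face of $B$ orthogonal to that axis. This area is $24\eps r^2$ for $i=1,2$ and $16r^2$ for $i=3$, so the integral of $\sigma$ is at most $112\,m\,\eps r^2$.
\end{proof}

We conclude with the density theorem \cite[Theorem 6.9]{Mattila}: if $t>0$ and a Radon measure $\mu$ satisfies $\limsup_{r\to0}\mu(B(q,r))/(2r)\le t$ at every point $q$ of a set $E$, then $\mu(E)\le2t\,\mathcal H^1(E)$. By Lemma \ref{LEMdensity} with $\eps=1$, the upper density of $\nu$ is finite at every point of $F\cap U$. So $\nu$ vanishes on $\mathcal H^1$-null sets. If $\Gamma$ is a $C^1$ curve and $q\in\Gamma_\Delta\cap F\cap U$, then for each $\eps$ we have $\Gamma\cap B(q,r)\subset E_r$ for small $r$. Thus the restriction of $\nu$ to $\Gamma$ has density zero at $q$. Since $\Gamma$ has $\sigma$-finite length, $\nu(\Gamma_\Delta)=0$. By Lemma \ref{LEMflat}, the length of $A$, which is $\nu(F)$, is zero. This proves Theorem \ref{THMzero}.

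\section{Proof of Theorem \ref{THMmain}}\label{SECmain}

If (ii) holds, then $\mathcal L_K$ has zero area by Theorem \ref{THMzero}, which gives (i). From now on $K\subset(0,1)$ is a non-empty compact null set. We first shrink $K$ to a point by a sequence of elementary moves, and then realize these moves by singular paths.

\subsection{First part of the proof}

A \emph{move of size $\eps>0$} replaces a compact set $L\subset\R$ by $L'=P\cup(Q-\eps)$, where $L=P\sqcup Q$ is a partition into two compact sets, possibly empty, such that
$$
(Q-\eps)\cap L=\emptyset .
$$
Note that then $Q\cap L'=\emptyset$ too.

\begin{proposition}\label{PROPmoves}
There are compact sets $K_0=K,K_1,K_2,\ldots$, positive integers $k_1,k_2,\ldots$ and a number $z_*$ such that:
\begin{itemize}
\item[(i)] $K_i$ is obtained from $K_{i-1}$ by a move of size $2^{-k_i}$;
\item[(ii)] each integer $k$ occurs at most $k^2$ times in the sequence $(k_i)$;
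\item[(iii)] $\sup_{z\in K_i}|z-z_*|\to0$ as $i\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{PROPmoves}]
We proceed in rounds $n=0,1,\ldots$. Round $n$ starts from a compact null set $L$ with $\diam L<2^{-n}$. Since $L$ is null, we can choose $c_n$ such that $L\subset(c_n,c_n+2^{-n})$ and $L-c_n$ contains no dyadic rational. Divide this interval into $2^m$ equal open cells, numbered from left to right. They cover $L$, and for $m$ large at most half of them meet $L$.

Apply the stages of Lemma \ref{LEMsort} to the set of occupied cells, each cell carrying its content with it. A stage of distance $2^{m-j}$ translates the content of some cells by $-2^{-n-j}$ into empty cells, so it is a move of size $2^{-n-j}$. At the end of the round we have a compact null subset of $(c_n,c_n+2^{-n-1})$, from which round $n+1$ starts.

Round $n$ uses the size $2^{-n-j}$ at most $j$ times, however large $m$ is. So the size $2^{-k}$ is used at most $1+\dots+k\le k^2$ times in all. The sets of round $n$ lie in $(c_n,c_n+2^{-n})$, and two consecutive such intervals intersect. This gives (iii).
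\end{proof}

\subsection{Second part of the proof}

For $i\ge1$, let $\eps_i=2^{-k_i}$ and let $K_{i-1}=P_i\sqcup Q_i$ be the partition defining the $i$-th move. Put $Q_0=\emptyset$ and
$$
R_i:=Q_i\cup(Q_{i+1}-\eps_{i+1})\qquad(i\ge0).
$$
By the definition of a move, the compact sets $K_i$ and $R_i$ are disjoint. So there are $\delta_i>0$ and a smooth compactly supported function $s_i$ such that
\begin{equation}\label{pattern}
s_i=1\ \mbox{ within distance $2\delta_i$ of } K_i,\qquad s_i=-1\ \mbox{ within distance $2\delta_i$ of } R_i .
\end{equation}

\paragraph{The bumps.} Set $\ell_0=x_0=1$ and, for $i\ge1$,
$$
\ell_i=k_i^{-4},\qquad x_i=x_{i-1}+\ell_i,\qquad I_i=[x_{i-1},x_i],\qquad b_i(x)=b\Bigl(\frac{x-x_{i-1}}{\ell_i}\Bigr).
$$
Let $m_i$ be the midpoint of $I_i$. Let $b_0$ be a smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, with $b_0'<0$ on $(0,1)$. For $i\ge1$, define $\bar a_i$ by $2\int(\bar a_ib_i)^{3/2}dx=\eps_i$. It is a fixed multiple of $(k_i^42^{-k_i})^{2/3}$. By Proposition \ref{PROPmoves}(ii),
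\begin{equation}\label{sums}
x_\infty:=\lim x_i<\infty\qquad\mbox{and}\qquad\sum_{i\ge1}\bar a_i^{1/2}\,\ell_i^{-r}<\infty\quad\forall r\ge0 .
\end{equation}
Put $\Lambda=(2+2\sup_i\bar a_i)^{3/2}$.

\paragraph{The gates.} For $i\ge0$, choose $r_i>0$ with $2r_i<\min\{\ell_i,\ell_{i+1}\}$ and $3\Lambda r_i\le\delta_i$. The intervals $G_i=[x_i-r_i,x_i+r_i]$, which we call gates, are pairwise disjoint and avoid the midpoints. Let $\chi_i$ be a smooth function supported in $G_i$, with $\chi_i(x_i)=1$, which is nondecreasing to the left of $x_i$ and nonincreasing to the right.

Write $u_+=\max\{u,0\}$. Set $\tau_0=1$, and for $i\ge1$ choose $\tau_i\in(0,1]$ with $2\int(2\bar a_ib_i-\tau_i)_+^{3/2}dx\ge\eps_i$. Then choose $t_i$ such that
\begin{equation}\label{small}
0<t_i\le\min\{\tau_i,\tau_{i+1}\},\qquad t_i\,\|\chi_i\|_{C^i}\|s_i\|_{C^i}\le2^{-i}.
\end{equation}
By the intermediate value theorem, for $i\ge1$ there is $a_i\in[\bar a_i,2\bar a_i]$ with
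\begin{equation}\label{period}
2\int_{I_i}\bigl(a_ib_i-t_{i-1}\chi_{i-1}-t_i\chi_i\bigr)_+^{3/2}dx=\eps_i .
\end{equation}
Set $a_0=1$ and define
$$
\Phi^\pm(x)=\sum_{i\ge0}\bigl(a_ib_i(x)\pm t_i\chi_i(x)\bigr),\qquad \zeta(x)=\int_0^x(\Phi^+)^{3/2},
$$
$$
\Phi_0(x,z)=\sum_{i\ge0}\Bigl(a_ib_i(x)+t_i\chi_i(x)\,s_i\bigl(z+\zeta(x_i)\bigr)\Bigr).
$$
By (\ref{sums}) and (\ref{small}), the series converge in every $C^r$ norm. The functions $\Phi^+,\Phi^-,\Phi_0$ agree when $x$ is not interior to a gate. They equal $1$ for $x\le0$ and vanish for $x\ge x_\infty$. On $(-\infty,x_\infty)$ we have $0<(\Phi^+)^{3/2}\le\Lambda$.

The function $\Phi^-$ is negative at each $x_i$ and positive at each $m_i$. Its derivative is positive on $(x_{i-1},m_i)$, and negative on $(m_i,x_i)$ and on $(0,1)$. Hence all its zeros in $(-\infty,x_\infty)$ are simple, and
$$
O_i:=\bigl\{(x,y)\,\vert\, x\in I_i,\ y^2=\Phi^-(x)\bigr\}
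$$
is a smooth closed curve of length at most $2\ell_i+4\sqrt{a_i}$. Outside the gates, its upper half coincides with the graph of $\sqrt{\Phi^+}$. If $O_i$ is oriented clockwise, then $\oint_{O_i}y^3dx=\eps_i$ by (\ref{period}).

\paragraph{The paths.} Fix $\kappa\in K$ and follow it through the moves: $\kappa_0=\kappa$, and $\kappa_i\in K_i$ equals $\kappa_{i-1}$ if $\kappa_{i-1}\in P_i$, and $\kappa_{i-1}-\eps_i$ if $\kappa_{i-1}\in Q_i$. Consider the plane curve which follows the graph of $\sqrt{\Phi^+}$ from $x=0$ to $x=x_\infty$, except that, for each $i$ with $\kappa_{i-1}\in Q_i$, it makes one clockwise turn around $O_i$ on reaching $(m_i,\sqrt{a_i})$. This curve has finite length by Lemma \ref{LEMsqrt} and (\ref{sums}). Let $\gamma_\kappa$ be its lift to $\R^3$ starting at $(0,1,\kappa)$ with $\dot z=-y^3\dot x$. It has finite length too.

The quantity $z+\zeta(x)$ is constant along the graph, and a full turn around $O_i$ lowers it by $\eps_i$. So it equals $\kappa_i$ when $\gamma_\kappa$ follows the graph across $G_i$.

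\begin{lemma}\label{LEMgates}
At a point of $\gamma_\kappa$ with $x\in G_i$, the number $z+\zeta(x_i)$ is within distance $\delta_i$ of $K_i$ if the path is following the graph, and within distance $\delta_i$ of $R_i$ if it is making a turn. Consequently $y^2=\Phi_0(x,z)$ along $\gamma_\kappa$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMgates}]
During one visit of the path to $G_i$, the total variation of $x$ is at most $2r_i$, so that of $z$ is at most $2\Lambda r_i$. Also $|\zeta(x)-\zeta(x_i)|\le\Lambda r_i$ on $G_i$. Hence $z+\zeta(x_i)$ stays within $3\Lambda r_i\le\delta_i$ of the value of $z+\zeta(x)$ at either end of the visit. There are three kinds of visits.
\begin{itemize}
\item Along the graph, this value is $\kappa_i\in K_i$.
\item During a turn around $O_i$, the path enters $G_i$ along the upper half of $O_i$, coming directly from $m_i$. The value on entry is $\kappa_{i-1}\in Q_i\subset R_i$.
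\item During a turn around $O_{i+1}$, the path leaves $G_i$ along the upper half of $O_{i+1}$ and completes the turn at $m_{i+1}$. The value on exit is $\kappa_{i+1}\in Q_{i+1}-\eps_{i+1}\subset R_i$.
\end{itemize}
By (\ref{pattern}), $\Phi_0$ equals $\Phi^+$ while the path follows the graph, and $\Phi^-$ during the turns.
\end{proof}

When $x\in I_i$ we have $|z+\zeta(x)-\kappa_{i-1}|\le4\Lambda\ell_i$ and $y^2\le\Phi^+(x)$ along $\gamma_\kappa$. By Proposition \ref{PROPmoves}(iii), as $x\to x_\infty$ the paths $\gamma_\kappa$ converge, uniformly in $\kappa$, to the point
$$
p:=\bigl(x_\infty,\,0,\,z_*-\zeta(x_\infty)\bigr).
$$

\paragraph{Removal of the other singularities.} In the $(x,z)$-plane, let $\bar p$ be the projection of $p$, and let $\mathcal C$ be the closure of the union of $\{x\le0\}$ and the projections of all the $\gamma_\kappa$. By uniform convergence, $\mathcal C\cap\{x\ge x_\infty\}=\{\bar p\}$. Both $\Phi_0$ and $d\Phi_0$ vanish at $\bar p$.

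They do not both vanish at any other point $(x,z)$ of $\mathcal C$. Indeed, if $x$ is not interior to a gate, then $\Phi_0(x,z)=\Phi^+(x)>0$. If $x$ is interior to $G_i$, then $z+\zeta(x_i)$ is within $\delta_i$ of $K_i\cup R_i$ by Lemma \ref{LEMgates}. Near $(x,z)$, the function $\Phi_0$ then coincides either with $\Phi^+$, which is positive, or with $\Phi^-$, whose zeros are simple.

Let $\psi\ge0$ be a smooth function on $\R^2$ whose zero set is exactly $\mathcal C$. By Sard's theorem, $\Phi_0/\psi$ has a regular value $\lambda$ on $\R^2\setminus\mathcal C$. We set
$$
\Phi:=\Phi_0-\lambda\psi .
$$
On $\mathcal C$ we have $\psi=0$ and $d\psi=0$, so $\Phi=\Phi_0$ and $d\Phi=d\Phi_0$. At a zero of $\Phi$ outside $\mathcal C$, we have $d\Phi=\psi\,d(\Phi_0/\psi)\ne0$. Therefore $p$ is the only critical point of $y^2-\Phi$ on its zero set. Moreover $\Phi=1$ for $x\le0$, and each $\gamma_\kappa$ satisfies (\ref{sing}). Running $\gamma_\kappa$ backwards at constant speed and continuing along the half-line $(x,1,\kappa-x)$, we obtain $\mathcal L_K\subset\mathcal X^p$. This proves Theorem \ref{THMmain}.

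\begin{remark}
Along $\gamma_\kappa\setminus\{p\}$ we have $y\ne0$ or $\partial_x\Phi\ne0$, so $\Delta_\Phi$ is transverse to $\Sigma$ there. Each $\gamma_\kappa\setminus\{p\}$ forms, together with its half-line, a whole leaf of $\Sigma_{tr}$. These leaves are distinct, hence disjoint.
\end{remark}

\subsection{Proof of Corollary \ref{CORgauge}}

Choose an infinite set $D$ of positive integers so sparse that $d(n):=\#(D\cap[1,n])$ satisfies $2^{d(n)}4^{-n}=o(\varphi(2^{-n-1}))$. Let $K$ be the set of numbers $\frac14+\frac12\sum_{n\ge1,\,n\notin D}e_n2^{-n}$ with $e_n\in\{0,1\}$. It is compact, and it is null because $d(n)\to\infty$. Apply Theorem \ref{THMmain} to $K$. By Theorem \ref{THMzero}, $\mathcal H^2(\mathcal X^p)=0$.

Independent uniform digits $e_n$ define a probability measure on $K$ which gives mass at most $C2^{d(n)-n}$ to each interval of length $2^{-n}$. Its product with the Lebesgue measure on $-1\le x\le0$ defines a probability measure $\mu$ on $\mathcal L_K$. If $2^{-n-1}<\diam E\le2^{-n}$, then
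$$
\mu(E)\le C'2^{d(n)}4^{-n}=o\bigl(\varphi(\diam E)\bigr).
$$
So Lemma \ref{LEMmass} applies. For the last assertion, take $\varphi(r)=r^2\log(1/r)$ near zero.

\section{Proof of Theorem \ref{THMplanes}}\label{SECplanes}

The description of $\Sigma$ is clear from (\ref{sing}). In the variable $t=x^{-2}$ we have $V=e^{-\sqrt t}\sin\pi t$. For large $n$, set $x_n=n^{-1/2}$, $v_n=e^{-\sqrt n}$, $J_n=\{x>0\,\vert\,|x^{-2}-n|\le1/n\}$ and
$$
\eps_n:=\int_{x_{n+1}}^{x_n}|V|^3dx\sim\frac2{3\pi}\,v_n^3\,n^{-3/2}.
$$
In particular $\eps_{n+1}/\eps_n\to1$. Consider the following subsets of the double line:
$$
S_n:=\bigl\{(\xi,0,V(\xi))\,\vert\,\xi\in J_n,\ |V(\xi)|\le2\eps_n\bigr\}.
$$

\begin{lemma}\label{LEMstep}
There are $n_0$ and $C$ such that, for $n\ge n_0$, every point of $S_n$ is joined to a point of $S_{n+1}$ by a singular path of length at most $Cn^{-3/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMstep}]
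All estimates below are uniform in the point $(\xi,0,V(\xi))\in S_n$. Choose $\sigma=\pm1$ with $\sigma V(\xi)\ge0$, and solve
$$
z'=\sigma|z-V(x)|^3,\qquad z(\xi)=V(\xi)
$$
for decreasing $x$. With $y=-\sigma|z-V|$, this gives a solution of (\ref{sing}).

The convex hull of $J_n\cup J_{n+1}$ has length $O(n^{-3/2})$, and on it $|V|\le2v_n$. As long as $|z|\le v_n$ we have $|z'|\le27v_n^3$. Hence the solution exists down to the left end of $J_{n+1}$, and $z=O(\eps_n)$ throughout. At the two ends of $J_{n+1}$, the function $V$ has opposite signs and modulus asymptotic to $\pi v_n/n$, which is much larger than $\eps_n$. So $z(\xi')=V(\xi')$ for some $\xi'\in J_{n+1}$.

Since $z=o(v_n)$ and $J_n,J_{n+1}$ have length $o(n^{-3/2})$,
$$
\sigma V(\xi')=\sigma V(\xi)-\int_{\xi'}^{\xi}|z-V|^3dx=\sigma V(\xi)-(1+o(1))\,\eps_n .
$$
As $0\le\sigma V(\xi)\le2\eps_n$, we get $|V(\xi')|\le(1+o(1))\eps_n\le2\eps_{n+1}$ for large $n$. The length bound holds because $y$ and $z$ are uniformly Lipschitz functions of $x$.
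\end{proof}

The sets $S_n$ converge to the origin, and $\sum n^{-3/2}<\infty$. Concatenating the paths of Lemma \ref{LEMstep} and reversing time, we obtain $S_{n_0}\subset\mathcal X^0$. Now $S_{n_0}$ contains an arc of the double line around $q=(x_{n_0},0,0)$. On the sheet $y=\pm(z-V(x))$, with coordinates $(x,z)$, the integral curves of $\partial_x\mp(z-V)^3\partial_z$ are singular paths. They are transverse to this arc at $q$, because $V'(x_{n_0})\ne0$. Therefore $\mathcal X^0$ contains a neighborhood of $q$ in each sheet, which proves Theorem \ref{THMplanes}.

\section{Proof of Theorem \ref{THMsmooth}}\label{SECsmooth}

We build a binary tree of singular paths, and then attach a singular curve of definite length to each of its ends. We look for $V$ in the form $V(x)=\int_0^xc$, with $c$ smooth and supported in $[0,1]$. Fix a $C^1$ function $f$ with $0\le f'\le1$ and $f(u)=u_+^{3/2}$ for $u\le1/4$, and consider the equations
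\begin{equation}
u'=\pm f(u)-c(x).\tag{$E_\pm$}
\end{equation}
If $u$ solves $(E_\pm)$ and $0\le u\le1/4$, then the curve
\begin{equation}\label{lift}
x\longmapsto\bigl(x,\ \mp\sqrt{u(x)},\ u(x)+V(x)\bigr)
\end{equation}
satisfies (\ref{sing}) for $\Phi=z-V(x)$.

By the assumption on $\varphi$, there is a nonincreasing sequence of positive numbers $\delta_n\to0$ such that $\varphi(r)\ge r^{1+\delta_n}$ for $r\le4^{-n-1}$. Set
$$
\ell_n=4^{-n},\qquad\eta_0=\theta,\qquad\eta_{n+1}=\theta\,e^{-1/\sqrt{\delta_n}}\,\eta_n,\qquad g_n=\eta_n^3\,\ell_{n+1}.
$$
Here $\theta\in(0,1/4]$ is so small that, with $B_j:=\int_0^1b^j$,
\begin{equation}\label{theta}
50\sum_{k>n}g_k\le B_3\,g_n\quad\forall n\ge0,\qquad 50\,e\sum_{k\ge0}g_k\le\frac18 .
\end{equation}
We have $\eta_{n+1}/\eta_n\to0$. Also $\log(1/g_{n+1})\le C(n+1)(1+\delta_n^{-1/2})$, so that
\begin{equation}\label{slow}
\delta_n\log(1/g_{n+1})=o(n).
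\end{equation}
Finally, let $q_n(x)=\eta_n^2\,b(x/\ell_{n+1})^2$.

\begin{lemma}\label{LEMtree}
There are smooth functions $c_n$, $n\ge0$, supported in $[0,\ell_n]$, such that:
\begin{itemize}
\item[(i)] $c_n=-q_n'-q_n^{3/2}$ on the first quarter of $[0,\ell_n]$;
\item[(ii)] $c_n$ is a translate of $c_{n+1}|_{[0,\ell_{n+1}]}$ on the second quarter, and also on the fourth;
\item[(iii)] the solution $u_n$ of $u'=f(u)-c_n$, $u(0)=0$, satisfies $q_n\le u_n\le2\eta_n^2$ on $[0,\ell_n]$, and vanishes at $3\ell_{n+1}$ and at $\ell_n$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMtree}]
Fix $N$, set $c_N=u_N=0$, and define $c_n$ for $n<N$ by downward induction. We impose (i) and (ii), and take $c_n(x)=\lambda_n\,b(x/\ell_{n+1}-2)$ on the third quarter, with $\lambda_n\ge0$ to be chosen.

On the first quarter, $d=u_n-q_n$ satisfies $d'=f(u_n)+f(q_n)$. Hence $0\le d'\le d+2\eta_n^3$, and $0\le d\le3g_n$. On the second quarter, $u_n$ and $u_{n+1}(\cdot-\ell_{n+1})$ solve the same equation, so their difference lies between $0$ and $3e^{1/4}g_n\le4g_n$. In particular $0\le u_n(2\ell_{n+1})\le4g_n$.

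On the third quarter, let $v$ be the solution of $v'=f(v)-c_n$ which vanishes at $3\ell_{n+1}$. Since $c_n\ge0$ there, we have $0\le v\le\lambda_nB_1\ell_{n+1}$. Using $f(v)\le v$, we then get $v(2\ell_{n+1})\ge\frac34\lambda_nB_1\ell_{n+1}$. By continuity, some $\lambda_n\in[0,6\eta_n^3/B_1]$ gives $v(2\ell_{n+1})=u_n(2\ell_{n+1})$. With this choice, $u_n=v\le6g_n$ on the third quarter, and $u_n$ is a translate of $u_{n+1}$ on the fourth. Since $g_n\le\eta_n^2/16$ and $\eta_{n+1}\le\eta_n/4$, property (iii) follows.

Now let $N\to\infty$ along a subsequence for which every $\lambda_k$ converges. The function $c_n$ is a sum over $k\ge n$ of disjoint translates of the two bumps introduced at level $k$. Their $C^r$ norms are at most $C_r\eta_k^2\ell_k^{-r-1}$, uniformly in $N$, and this is summable in $k$. So each $c_n$ converges in every $C^r$ norm, and (i)--(iii) pass to the limit.
\end{proof}

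Take $c=c_0$. For $w=(w_0,w_1,\ldots)\in\{0,1\}^\N$, set
$$
\xi_0=0,\qquad\xi_{n+1}=\xi_n+(1+2w_n)\,\ell_{n+1},\qquad\xi_w=\lim\xi_n .
$$
By (ii), $c=c_n(\cdot-\xi_n)$ on $[\xi_n,\xi_n+\ell_n]$. In particular $c(\xi_n)=c(\xi_w)=0$. On $[\xi_n,\xi_{n+1}]$, let $U_w=q_n(\cdot-\xi_n)$ if $w_n=0$, and $U_w=u_n(\cdot-\xi_n)$ if $w_n=1$. This solves $(E_-)$ in the first case and $(E_+)$ in the second. Extend $U_w$ by zero outside $[0,\xi_w)$.

The pieces of $U_w$ have uniformly bounded second derivatives, and they vanish with their first derivatives at the points $\xi_n$. So $U_w$ is $C^{1,1}$, and $\sqrt{U_w}$ is Lipschitz by Lemma \ref{LEMsqrt}. Thus (\ref{lift}) gives a singular path from the origin to $(\xi_w,0,V(\xi_w))$.

We return from this point along the solution $W_w$ of $(E_-)$ on $[-1,\xi_w]$ with $W_w(\xi_w)=0$.

\begin{lemma}\label{LEMreturn}
We have $0\le W_w\le1/4$. If $w$ and $w'$ first differ at the index $n$, then $|W_w-W_{w'}|\ge B_3\,g_n$ on $[-1,0]$.
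\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMreturn}]
For $x\in[0,1]$, let $\pi(x,u)$ be the value at $0$ of the solution of $(E_-)$ through $(x,u)$. This function is $C^1$, and $1\le\partial_u\pi\le e$. On $[\xi_n,\xi_{n+1}]$, the derivative of $\pi(x,U_w(x))$ is zero if $w_n=0$, and is $2f(U_w)\,\partial_u\pi$ if $w_n=1$. By Lemma \ref{LEMtree}(iii),
$$
W_w(0)=\pi(\xi_w,0)=\sum_{n\ge0}w_n\,\rho_n\qquad\mbox{with}\quad2B_3\,g_n\le\rho_n\le50\,g_n,
$$
where $\rho_n$ depends only on $w_0,\ldots,w_{n-1}$. Together with (\ref{theta}), this gives the separation at $x=0$. It persists for $x<0$, because $f$ is nondecreasing.

On $[0,\xi_w]$ we have $0\le\pi(x,U_w(x))\le W_w(0)=\pi(x,W_w(x))$. Hence $U_w\le W_w\le U_w+W_w(0)$ there. On $[-1,0]$, where $c=0$, we have $0\le W_w\le e\,W_w(0)$. Since $0\le U_w\le1/8$, the bounds on $W_w$ follow from (\ref{theta}).
\end{proof}

As $W_w'(\xi_w)=0$, the extension of $W_w$ by zero to the right is $C^{1,1}$. By Lemma \ref{LEMsqrt}, its lift (\ref{lift}) is locally Lipschitz on $(-1,\xi_w]$. Consequently $\mathcal X^0$ contains the image of the continuous map
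$$
(x,w)\in(-1,0]\times\{0,1\}^\N\longmapsto\bigl(x,\sqrt{W_w(x)},W_w(x)\bigr).
$$
Let $\mu$ be the image under this map of the product of the Lebesgue measure and the uniform Bernoulli measure. Let $E$ be a Borel set of diameter $r$, with $B_3g_{n+1}\le r<B_3g_n$. By Lemma \ref{LEMreturn}, for each $x$, all the sequences $w$ which are mapped into $E$ share the digits $w_0,\ldots,w_n$. Since $r\le4^{-n-1}$, we get from (\ref{slow})
$$
\mu(E)\le2^{-n}r\le2^{-n}r^{-\delta_n}\varphi(r)\le2^{-n+o(n)}\varphi(r).
$$
Theorem \ref{THMsmooth} now follows from Lemma \ref{LEMmass}.

\appendix

\section{Batcher's network}\label{APPsort}

A \emph{stage of distance $d$} on $\{0,\ldots,2^m-1\}$ is a collection of pairwise disjoint pairs $\{l,l+d\}$. It acts on a subset $S$ as follows: for each of these pairs with $l+d\in S$ and $l\notin S$, the element $l+d$ is replaced by $l$. The following lemma is the odd-even merge sort of \cite{Batcher}. We include the proof because we need the count of distances.

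\begin{lemma}\label{LEMsort}
For every $m\ge1$ there is a sequence of stages which transforms every subset of $\{0,\ldots,2^m-1\}$ into an initial segment, and which consists of $j$ stages of distance $2^{m-j}$ for each $j=1,\ldots,m$, in some order.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMsort}]
We first construct a merge. By this we mean $m$ stages, of distances $2^{m-1},\ldots,2,1$, which transform $S$ into an initial segment whenever $S$ meets each half of $\{0,\ldots,2^m-1\}$ in an initial segment of that half. For $m=1$, use the pair $\{0,1\}$.

For $m\ge2$, let the two halves contain $n_1$ and $n_2$ elements of $S$. Apply the merge of order $m-1$ simultaneously to the even positions and to the odd positions, which doubles its distances. The resulting set consists of the first $n_e=\lceil n_1/2\rceil+\lceil n_2/2\rceil$ even positions and the first $n_o=\lfloor n_1/2\rfloor+\lfloor n_2/2\rfloor$ odd positions. If $n_e-n_o\in\{0,1\}$, it is an initial segment. Otherwise $n_e-n_o=2$, and the set is $\{0,\ldots,2n_o\}\cup\{2n_o+2\}$. In both cases, the stage $\{1,2\},\{3,4\},\ldots,\{2^m-3,2^m-2\}$ completes the merge.

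To treat an arbitrary set, apply the sequence of order $m-1$ to both halves simultaneously, and then merge. By induction, the distance $2^{m-j}$ is used $j-1$ times in the first phase, and it is used once in the second.
\end{proof}

\section{Two elementary lemmas}\label{APPelem}

The first lemma goes back to Glaeser \cite{Glaeser}. The second is a form of the mass distribution principle.

\begin{lemma}\label{LEMsqrt}
If $u\ge0$ is of class $C^{1,1}$ on an open interval, then $\sqrt u$ is locally Lipschitz.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMsqrt}]
After multiplying by a cutoff, we may assume that $u$ is defined on $\R$ and that $u'$ is $L$-Lipschitz. Then $0\le u(x)+u'(x)t+Lt^2/2$ for all $t$, so $u'(x)^2\le2Lu(x)$. This bounds the derivative of $\sqrt{u+\eps}$ uniformly in $\eps>0$.
\end{proof}

\begin{lemma}\label{LEMmass}
Let $\mu$ be a Borel probability measure concentrated on $S\subset\R^3$. Assume that $\mu(E)/\varphi(\diam E)\to0$ as $\diam E\to0$, uniformly over Borel sets $E$ of positive diameter. Then $S$ is not $\sigma$-finite for $\mathcal H^\varphi$.
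\end{lemma}

\begin{proof}[Proof of Lemma \ref{LEMmass}]
The measure $\mu$ has no atoms. If $\mathcal H^\varphi(S')<\infty$, summing over fine covers of $S'$ by closed sets shows that the outer $\mu$-measure of $S'$ is at most $\eps\,(\mathcal H^\varphi(S')+1)$ for every $\eps>0$. So $S'$ is $\mu$-null, and countably many such sets cannot cover $S$.
\end{proof}

\end{document}
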